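# Idle Time of Bufferless Periodic Schedules in Cloud RAN: Lower Bounds and Polynomial Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Cloud-RAN fronthaul, $n$ antennas send one datagram per period through a shared link, and each answer comes back after a fixed delay. A schedule without collision or buffering is known to exist at load $1/3$, and at load $0.4$ for large $n$. We study how far these guarantees can be improved, by measuring the idle time that a period must contain, in units of one datagram.

For every datagram size of at least two tics, we construct star routed networks with two distinct delays which need idle time $\Omega(\sqrt n)$. On these networks, sending the datagrams by increasing delay is exactly optimal. We then show that idle time $O(\sqrt n)$ suffices for any fixed number of distinct delays, and that $O(n^{23/24})$ suffices for arbitrary delays. Hence the best load guarantee on stars lies between $1-O(n^{-1/24})$ and $1-\Omega(n^{-1/2})$. These two upper bounds on the idle time are existence results. Finally, for two kinds of routes crossing a fixed number $d\geq2$ of successive contention points, the worst-case idle time is $\Theta(n^{1-1/d})$.

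## 1 Introduction

In Cloud Radio Access Networks, the signal of an antenna is processed in a distant data center. The exchanges are periodic and have strict deadlines, so time spent in buffers reduces the area that a data center can serve. Barth, Guiraud and Strozecki [1] proposed to choose the emission times so that no datagram ever waits. They call this problem PAZL. They study it mainly on star routed networks, where all routes share one link, once in each direction.

Giving up buffers costs bandwidth. Datagrams which are tightly packed on the way out may collide on the way back, so the link must stay idle for part of the period. This article is about the length of that part in the worst case.

### Related works

Two sufficient conditions are proved in [1]. The algorithm `Meta Offset` succeeds at load below $1/3$. The algorithm `ShortestLongest` succeeds when the idle time is at least the difference between the largest and the smallest delay. It was observed to be optimal in experiments with very short routes.

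Guiraud and Strozecki [2] reach load $0.4$ in polynomial time when there are enough routes. They also report a small instance of load $0.8$ with no solution. For datagrams of one tic, a theorem of Hall [3] on abelian groups implies that one idle tic per period is always enough. The related flow shop problem with exact delays has been studied with two delay values [4], but for the makespan and without periodicity.

Our bounds have the same shape as those of Chakraborti, Christoph, Hunter, Montgomery and Petrov [5] for transversals of equi-$n$-squares, where the defect lies between $\Omega(\sqrt n)$ and $n^{1-\Omega(1)}$. Like them, we treat large multiplicities separately and apply a theorem of Molloy and Reed [6] to the rest. In our problem, however, the slots to be matched are not given. A datagram aligned with a fixed grid on the way out usually overlaps two slots on the way back.

Section 4 combines three known ideas. The first is deferred acceptance [7], stopped after a fixed number of rounds as in [8]. The second is that an $L^1$ estimate and translation invariance bound the total variation, as for monotone difference schemes [9]. The third is the use of topology to pack pairs of intervals, as in [10].

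### Contributions

We compute the exact set of feasible periods for a family of stars with two delays (Theorem 2). It shows that Hall's theorem has no analogue with bounded idle time for datagrams of two tics or more. It also shows that the guarantee of `ShortestLongest` can be tight for delays as long as $\Theta(\sqrt n)$ datagrams.

We match this lower bound up to a constant factor when the number of distinct delays is fixed (Theorem 5). For arbitrary delays, we prove that the guaranteed load tends to one at a polynomial rate (Theorem 7). The optimal exponent remains open in that case. For chains of contention points with two kinds of routes, we find the optimal exponent at every fixed depth (Theorem 9).

### Outline

Section 2 presents the model, and Section 3 proves the lower bound on stars. Section 4 deals with few distinct delays and Section 5 with arbitrary delays. Section 6 is about deeper networks.

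## 2 Modeling of the Problem

Let $[n]=\{0,\dots,n-1\}$. We use the canonical form of [1]. A **star routed network** has $n$ routes, which all cross the contention points $c_1$ and $c_2$. Route $i$ has a **delay** $\lambda_i\geq0$ between them. An instance of PAZL also specifies a period $P$ and a datagram size $\tau$. All these values are integer numbers of tics.

Let $\mathbb T=\mathbb R/P\mathbb Z$. All arcs of $\mathbb T$ are of the form $[x,y)$, and $|X|$ is the measure of $X$. A **valid bufferless assignment**, or simply an assignment, gives an offset $o_i$ to each route so that:

- the arcs $[o_i,o_i+\tau)$ are pairwise disjoint (no collision at $c_1$);
- the arcs $[o_i+\lambda_i,o_i+\lambda_i+\tau)$ are pairwise disjoint (no collision at $c_2$).

We may use real offsets. Indeed, $x-y\geq c$ implies $\lfloor x\rfloor-\lfloor y\rfloor\geq c$ for every integer $c$, so rounding all offsets down creates no collision. A similar rounding appears in [1]. Our upper bounds are proved for real $P$, $\tau$ and $\lambda_i$, and we rescale time when convenient.

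The **load** is $n\tau/P$ and the **idle time** is $I=P-n\tau$. We write $L=P/\tau$ and call $I/\tau=L-n$ the **slack**.

**Definition 1.** Let $\sigma(n)$ be the supremum of the slack over the instances on stars with $n$ routes which have no assignment. Let $\sigma_k(n)$ be the same supremum over instances with at most $k$ distinct delays.

Every load below $n/(n+\sigma(n))$ guarantees an assignment, and no larger threshold does.

## 3 A Lower Bound with Two Delays

In this section, a route is either **short**, with delay $0$, or **long**, with delay $D$. This models processing units located in two data centers. We assume that the remainder $f=D\bmod\tau$ is positive.

We unroll an assignment into a $P$-periodic schedule on $\mathbb R$, and we name each datagram by its starting time at $c_1$. A short datagram $z$ **overtakes** a long datagram $x$ if $x<z<x+D$. This is the only way for two datagrams to cross $c_1$ and $c_2$ in different orders. We first show that overtaking requires idle time nearby.

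**Lemma 1.** *In one period of an assignment, at most $2I\lceil D/\tau\rceil/f$ long datagrams are overtaken. The same bound holds for the number of short datagrams which overtake.*

*Proof.* Let $I_1(J)$ and $I_2(J)$ be the idle times of $c_1$ and $c_2$ during an interval $J$. Assume that $z$ overtakes $x$. The interval $[x,z)$ at $c_1$ consists of whole datagrams and idle time. So does $[z,x+D)$ at $c_2$. Their lengths add up to $D$, hence
$$I_1([x,z))+I_2([z,x+D))\equiv f \pmod \tau .$$
The left side is nonnegative, so it is at least $f$. Enlarging the intervals gives
$$I_1([x,x+D))+I_2([x,x+D))\geq f,\qquad I_1([z-D,z))+I_2([z,z+D))\geq f.$$

Starting times are at least $\tau$ apart, so an instant belongs to at most $\lceil D/\tau\rceil$ intervals $[x,x+D)$. Sum the first inequality over the overtaken datagrams of one period. The left sides add up to at most $2I\lceil D/\tau\rceil$, which proves the first claim. The second inequality gives the second claim in the same way. ∎

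**Theorem 2.** *Consider a star with delays $0$ and $D$, each used by at least $\nu$ routes, and let $f=D\bmod\tau>0$. Assume that $2D\lceil D/\tau\rceil\leq\nu f$. Then there is an assignment if and only if $P\geq n\tau+D$.*

*Proof.* If $P\geq n\tau+D$, send the short datagrams and then the long ones, without gaps. This is `ShortestLongest` [1], and it creates no collision.

Conversely, consider an assignment with $I<D$. Then $2I\lceil D/\tau\rceil/f<\nu$. By Lemma 1, some long datagram $x$ is not overtaken, and some short datagram $z$ overtakes nothing. By periodicity, we can take $z<x<z+P$. Since $z+P$ does not overtake $x$, we have $x+D\leq z+P$.

Each of $x$ and $z$ is preceded by the same datagrams at $c_1$ and at $c_2$. Hence $[z,x)$ at $c_1$ and $[z,x+D)$ at $c_2$ contain the same datagrams. The second interval is longer by $D$, so it contains idle time at least $D$. It lies within one period, which contradicts $I<D$. ∎

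**Corollary 3.** *For all $\tau\geq2$ and $n\geq8$, there is an instance with $n$ routes, datagram size $\tau$, two delays and no assignment, whose slack is at least $\frac12\sqrt{(n-1)(1-1/\tau)}-2$. In particular,*
$$\sigma(n)\geq\sigma_2(n)\geq\tfrac12\sqrt{n-1}-2.$$

*Proof.* Let $\nu=\lfloor n/2\rfloor$ and $a=\lfloor\sqrt{\nu(1-1/\tau)/2}\rfloor\geq1$. Give delay $D=a\tau-1$ to $\nu$ routes and delay $0$ to the others. Then $f=\tau-1$ and $2D\lceil D/\tau\rceil\leq2a^2\tau\leq\nu f$. By Theorem 2, there is no assignment for $P=n\tau+D-1$. The slack is $a-2/\tau\geq a-1$, which gives the first claim. The second follows by letting $\tau$ grow. ∎

## 4 Solving PAZL with Few Distinct Delays

Let $\lambda_1,\dots,\lambda_k$ be the distinct delays, with $k\geq2$, and let $n_j\geq1$ be the number of routes of delay $\lambda_j$. We look for a set $X_j\subseteq\mathbb T$ in which to send these routes. The sets must cover almost all the period. They must also consist of few arcs, since up to one datagram is lost in each arc.

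We first build a continuous family of such sets, without control on their individual sizes. We then select a suitable member of the family.

### 4.1 Truncated Deferred Acceptance

All sets in this section are finite unions of arcs. For two $k$-tuples of sets, let
$$\operatorname{dist}(A,A')=\sum_j|A_j\triangle A'_j|.$$
Let $\Sigma=\{\theta\in\mathbb R_{\geq0}^k:\sum_j\theta_j=1\}$.

**Lemma 4.** *For every integer $T\geq1$, there is a map $\theta\mapsto(X_1,\dots,X_k)$ on $\Sigma$, continuous for $\operatorname{dist}$, such that:*

1. *the sets $X_j$ are pairwise disjoint, and so are the sets $X_j+\lambda_j$;*
2. *$X_j$ is empty when $\theta_j=0$;*
3. *$\sum_j|X_j|\geq P-(k-1)P/T$;*
4. *the sets $X_j$ consist of at most $4(k-1)T$ arcs in total.*

*Proof.* Define the **windows** $W_j=[0,P\theta_j/\max_i\theta_i)$. At least one of them is $\mathbb T$.

Informally, each instant $x$ of $c_1$ tries the indices $1,\dots,k$ in order. At index $j$, it makes an offer to the instant $x+\lambda_j$ of $c_2$, provided that $x\in W_j$. An instant of $c_2$ keeps its offer of largest index. When $x$ cannot make an offer or is rejected, it moves to the next index.

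Formally, for a tuple $A=(A_1,\dots,A_k)$, let
$$O_j=(A_j\cap W_j)+\lambda_j,\qquad K_j(A)=\Big(O_j\setminus\bigcup_{i>j}O_i\Big)-\lambda_j,\qquad R_j(A)=A_j\setminus K_j(A),$$
$$\Phi_W(A)=(\mathbb T,R_1(A),\dots,R_{k-1}(A)).$$
Let $A^0=(\mathbb T,\emptyset,\dots,\emptyset)$ and $A^{t+1}=\Phi_W(A^t)$. We set $X_j=K_j(A^{T-1})$. Since $X_j\subseteq W_j$, property 2 holds.

*One round does not increase distances.* Fix $y\in\mathbb T$. Let the bits $a_j$, $w_j$ and $r_j$ indicate whether $y-\lambda_j$ belongs to $A_j$, $W_j$ and $R_j(A)$. Call winner the largest $j$ with $a_j=w_j=1$, if there is one. The vector $r$ is obtained from $a$ by switching off the bit of the winner.

Suppose that one bit $a_j$ is switched on. If $j$ does not become the winner, $r$ gains the bit $j$. Otherwise, $r$ gains the bit of the former winner, if there was one. In both cases $r$ gains at most one bit and loses none. Changing one bit $w_j$ can only change the winner, so it changes at most two bits of $r$.

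Hence $\Phi_W$ is monotone for inclusion. Integrating over $y$ gives, for all tuples $A,A',W,W'$,
$$\operatorname{dist}(\Phi_W(A),\Phi_{W'}(A'))\leq\operatorname{dist}(A,A')+2\operatorname{dist}(W,W').\tag{1}$$

*Disjointness.* Since $A^0\subseteq A^1$, the sequence $A^t$ is increasing. For $t\geq1$ we have $A^t_{j+1}\subseteq A^{t-1}_j\subseteq A^t_j$, so the components of each $A^t$ are nested.

Let $j_0$ satisfy $W_{j_0}=\mathbb T$. If $A^t_i=\emptyset$ for all $i>j_0$, then $R_i(A^t)=\emptyset$ for all $i\geq j_0$. By induction, both statements hold for all $t$. In particular $R_k(A^t)=\emptyset$. With the convention $A^t_{k+1}=\emptyset$, we get for every $j$
$$X_j=A_j^{T-1}\setminus A_{j+1}^T,\qquad A^T_{j+1}\subseteq A_j^{T-1}.\tag{2}$$
For $i>j$, we have $X_i\subseteq A_i^{T-1}\subseteq A^T_{j+1}$, so $X_i\cap X_j=\emptyset$. The sets $X_j+\lambda_j$ are disjoint by the definition of $K_j$. This is property 1.

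*Measure.* Summing (2) gives $\sum_j|X_j|=P-\operatorname{dist}(A^T,A^{T-1})$. By (1), the numbers $\operatorname{dist}(A^{t+1},A^t)$ are nonincreasing. Their sum is at most $(k-1)P$, because $A^t$ is increasing and $A_1^t$ is constant. Hence $\operatorname{dist}(A^T,A^{T-1})\leq(k-1)P/T$, which is property 3.

*Continuity and number of arcs.* The construction applies to every tuple $W$ with a component equal to $\mathbb T$. By (1), the states at time $t$ for two such tuples $W,W'$ are at distance at most $2t\operatorname{dist}(W,W')$. Then (2) gives
$$\operatorname{dist}(X(W),X(W'))\leq4T\operatorname{dist}(W,W').\tag{3}$$
This proves continuity.

The construction commutes with translations, that is, $X(W+u)=X(W)+u$. Our windows are arcs and one of them is $\mathbb T$, so $\operatorname{dist}(W,W+u)\leq2(k-1)u$ for $u>0$. By (3),
$$\operatorname{dist}(X,X+u)\leq8(k-1)Tu.$$
If some $X_j$ is $\mathbb T$, property 4 is clear. Otherwise, for small $u$, the left side is $2u$ times the total number of maximal arcs, and property 4 follows. ∎

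### 4.2 Choosing the Windows

We use the lemma of Knaster, Kuratowski and Mazurkiewicz [11]. Let $C_1,\dots,C_k$ be closed subsets of $\Sigma$, such that every $\theta\in\Sigma$ belongs to some $C_j$ with $\theta_j>0$. The lemma states that these sets have a common point.

**Theorem 5.** *A star with at most $k$ distinct delays has an assignment whenever*
$$n\leq L-4(k-1)(\sqrt L+1).$$

*Proof.* We may assume that there are exactly $k$ delays, and that $k\geq2$ since the case $k=1$ is trivial. Apply Lemma 4 with $T=\lceil\sqrt L/2\rceil$.

Let $\kappa_j(\theta)$ be the largest number of disjoint arcs of length $\tau$ contained in $X_j(\theta)$. An arc of length $\ell$ contains more than $\ell/\tau-1$ of them. By properties 3 and 4,
$$\sum_j\kappa_j(\theta)\geq L-(k-1)(L/T+4T)\geq L-4(k-1)(\sqrt L+1)\geq\sum_jn_j.$$
Thus every $\theta$ belongs to one of the sets $C_j=\{\theta:\kappa_j(\theta)\geq n_j\}$. Since $n_j\geq1$, property 2 gives $\theta_j>0$ for this index.

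The set $C_j$ is closed. Indeed, consider points of $C_j$ converging to $\theta$, each with its $n_j$ disjoint arcs. Along a subsequence, the starting points of these arcs converge, and the limit arcs are disjoint. By continuity, they are contained in $X_j(\theta)$ up to a null set. This null set is a finite union of half-open arcs, so it is empty.

Hence some $\theta$ belongs to every $C_j$. We send the $n_j$ datagrams of delay $\lambda_j$ in disjoint arcs of $X_j(\theta)$. Datagrams of equal delay remain disjoint at $c_2$, and property 1 excludes all other collisions. ∎

With Corollary 3, we obtain the exact order of the slack.

**Corollary 6.** *For every fixed $k\geq2$,*
$$(1/2-o(1))\sqrt n\ \leq\ \sigma_k(n)\ \leq\ (4(k-1)+o(1))\sqrt n.$$

## 5 Solving PAZL with Arbitrary Delays

Theorem 5 is of no use when most delays are distinct. In that case, we take advantage of their diversity: a slot at $c_1$ can then be matched with many different slots at $c_2$. The following theorem covers all mixtures of the two situations.

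**Theorem 7.** *There is a constant $L_0$ such that every instance on a star with $L\geq L_0$ and load at most $1-25/\lfloor L^{1/24}\rfloor$ has an assignment. Consequently, $\sigma(n)=O(n^{23/24})$.*

We use a slightly weakened form of the theorem of Molloy and Reed [6], which is also stated in [5, Theorem 4.1].

> There is a constant $c$ with the following property. Consider a 3-uniform hypergraph of maximum degree $\Delta\geq2$, in which any two vertices lie in at most $g$ common edges. Its edges can be partitioned into at most $(1+c(g/\Delta)^{1/3}\log^4\Delta)\Delta$ matchings.

In this section, we fix an instance as in Theorem 7, with $L$ large. Let
$$m=\lfloor L^{1/24}\rfloor,\qquad\eta=1/m,\qquad h=m^{27/2}.$$
We rescale time so that $\tau=1-\eta$. Then
$$P=(1-\eta)L=(1+o(1))m^{24},\qquad n\leq(1-24\eta)P.$$

### 5.1 Containers

We reduce the delays to $[0,P)$. For an integer $j$, **cell** $j$ consists of the routes with delay in $[j,j+1)$, and $n_j$ is their number. A cell and its routes are **heavy** if $n_j\geq h$, and **light** otherwise. There are at most $P/h$ heavy cells. Let $n_H$ and $n_\ell$ be the numbers of heavy and light routes.

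A **container** is a virtual datagram of size $m+1$. Let $L'=P/(m+1)$. We create
$$M=\big\lfloor L'-4(P/h)(\sqrt{L'}+1)\big\rfloor$$
containers. We have $mL'\geq(1-\eta)P$ and $4m(P/h)(\sqrt{L'}+1)=(4+o(1))\eta P$. Therefore
$$(1-6\eta)P\leq mM\leq P.\tag{4}$$

We share all the containers among the heavy cells, so that cell $j$ receives $M_j\geq\lfloor Mn_j/n_H\rfloor$ of them. These containers have delay $j$. Since $Mn_j/n_H\geq Mh/P\geq m^{12}$, we have
$$M_j\geq m^{12},\qquad M_j\geq(1-\eta)Mn_j/n_H.\tag{5}$$
If there is no heavy cell, all containers have delay $0$.

By Theorem 5, the containers have an assignment, which we fix. Each container now occupies an arc of length $m+1$ at $c_1$ and another one at $c_2$.

A container of cell $j$ can carry any $m$ routes of that cell. If it starts at $x$, we give them the offsets $x,x+1,\dots,x+m-1$ by increasing delay. At $c_2$, they start at least one unit apart and stay within $[x+j,x+j+m+1)$.

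### 5.2 Random Slots

Let $p=n_\ell/P+15\eta$. Each container independently receives a label:

- *light* with probability $p$;
- *spare* with probability $\eta$;
- *heavy* with the remaining probability $p'=1-p-\eta$, which is at least $n_H/P+8\eta$.

Each of the two arcs of each container also receives an independent uniform **phase** $\varphi\in[0,1)$. If the arc starts at $x$, it contains the $m$ **slots** $[x+\varphi+a,x+\varphi+a+1)$, for $a\in[m]$. We name a slot by its starting point.

An **option** for route $i$ is a pair of slots, $u$ at $c_1$ and $v$ at $c_2$, such that
$$v-u-\lambda_i\in[0,\eta)\pmod P.$$
With offset $v-\lambda_i$, the datagram stays inside both slots, since $\tau=1-\eta$. The two slots may belong to different containers. An option is *light* if both its slots are in light containers, and *spare* if both are in spare containers.

Slots at the same contention point start at least one unit apart. Hence two options of the same route never share a slot.

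**Lemma 8.** *For $L$ large enough, the labels and phases can be chosen so that:*

1. *each heavy cell $j$ has at least $n_j/m$ containers labeled heavy;*
2. *each route has at least $(1-13\eta)\eta p^2P$ light options and at least $(1-13\eta)\eta^3P$ spare options;*
3. *each slot is in a light option of at most $(1-13\eta)\eta p^2P$ light routes.*

*Proof.* There are $O(m^{24})$ conditions. It is enough to show that each one fails with probability $\exp(-\Omega(m))$.

*Property 1.* By (5) and the Chernoff bound, cell $j$ has at least $(1-\eta)p'M_j$ heavy containers, except with probability at most $\exp(-\eta^2p'M_j/2)\leq\exp(-m^9)$. By (4) and (5),
$$m(1-\eta)p'M_j\geq(1-8\eta)p'P\frac{n_j}{n_H}\geq(p'-8\eta)P\frac{n_j}{n_H}\geq n_j.$$

*Property 2.* Let $U$ be the union of the arcs $[x,x+m)$, where $x$ ranges over the starting points of the containers at $c_1$. Define $V$ in the same way at $c_2$. Both sets have measure $mM$. The expected number of slots starting in a set $J$ is $|J\cap U|$ at $c_1$, and $|J\cap V|$ at $c_2$.

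The phases at $c_1$ are independent of those at $c_2$. So the expected number of options of route $i$ is
$$\int_0^\eta|(U+\lambda_i+t)\cap V|\,dt\geq\eta(2mM-P)\geq(1-12\eta)\eta P.$$

Consider the label light or spare, and let $\rho\in\{p,\eta\}$ be its probability. Two containers, equal or not, both have this label with probability at least $\rho^2$, independently of the phases. The expected number of options with this label is thus at least $(1-12\eta)\eta\rho^2P$.

Changing the label and the phases of one container changes the number of these options by at most $2m$. By McDiarmid's inequality, it falls more than $\eta^2\rho^2P$ below its mean with probability at most
$$\exp\Big(-\frac{2(\eta^4P)^2}{M(2m)^2}\Big)=\exp(-\Omega(m^{15})).$$

*Property 3.* Fix a container $C$ and condition on its label and phases. Consider one of its slots, say $u$ at $c_1$, the case of $c_2$ being symmetric. For a container $C'$, let $Z_{C'}$ be the number of light routes having a light option $(u,v)$ with $v$ in $C'$.

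The delays of these routes lie in an arc of length $m+1$, which meets at most $m+3$ cells. Hence $0\leq Z_{C'}\leq b$, where $b=2mh$.

The variables $Z_{C'}$ for $C'\neq C$ are independent. A given route contributes to their sum with probability at most $\eta p$, so the sum has mean at most $\mu=\eta pn_\ell$. Let $t=\eta^2pP$, so that $\mu+t\leq\eta pP$. By Bernstein's inequality, the sum exceeds $\mu+t$ with probability at most
$$\exp\Big(-\frac{t^2}{2b(\mu+t)}\Big)\leq\exp\Big(-\frac{\eta^3pP}{2b}\Big)=\exp(-\Omega(m^{11/2})).$$
Moreover $Z_C\leq b\leq t$. Outside this event, the total is therefore at most
$$\mu+2t=\eta p(p-13\eta)P\leq(1-13\eta)\eta p^2P.\qquad∎$$

### 5.3 Scheduling All the Routes

*Proof of Theorem 7.* Fix labels and phases as in Lemma 8. By property 1, the heavy routes fit in the heavy containers of their cells.

Assume that $n_\ell>0$, since otherwise we are done. Let $\Delta=\lceil(1-13\eta)\eta p^2P\rceil$, and keep exactly $\Delta$ light options for each light route. Consider the hypergraph whose vertices are the light routes and the slots, with an edge $\{i,u,v\}$ for each option $(u,v)$ kept for route $i$. It has $n_\ell\Delta$ edges. Its maximum degree is $\Delta$, by property 3.

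A route and a slot lie in at most one common edge. Two slots $u,v$ restrict the delay to an arc of length $\eta$, which meets at most three cells. So they lie in at most $3h$ common edges.

By the theorem of Molloy and Reed, the edges split into at most $(1+\varepsilon)\Delta$ matchings, where $\varepsilon=c(3h/\Delta)^{1/3}\log^4\Delta$. The largest one schedules all but at most $\varepsilon n_\ell$ light routes in distinct slots. Since $n_\ell\leq pP$ and $\Delta\geq\eta p^2P/2$,
$$\varepsilon n_\ell=O\Big(p^{1/3}\Big(\frac h{\eta P}\Big)^{1/3}P\log^4m\Big)=O(m^{-19/6}P\log^4m)=o(\eta^3P).$$

We schedule the remaining routes greedily in spare options. Each of them has at least $\eta^3P/2$ pairwise disjoint spare options, and each earlier choice blocks at most two. Hence the greedy step never fails.

There is no collision. Indeed, the containers are disjoint at both contention points, and the light routes use distinct slots outside the heavy containers. This proves the first claim.

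An instance with no assignment therefore satisfies $L<L_0$ or $L-n<50L^{23/24}$. In both cases $L=O(n)$ and $L-n=O(n^{23/24})$. ∎

## 6 Networks of Larger Contention Depth

A **chain of depth $d$** is a routed network in which every route crosses the contention points $c_1,\dots,c_d$ in this order. An assignment must avoid collisions at all of them. The **profile** of a route is the vector of its travel times from $c_1$ to $c_2,\dots,c_d$. A star is a chain of depth two.

Each contention point forces the schedule to be almost invariant under one more translation. We use this to amplify Lemma 1.

**Theorem 9.** *Let $d\geq2$ and $n\geq2$.*

1. *There is a chain of depth $d$ with $n$ routes and two profiles such that, for $\tau=2$, every period admitting an assignment has slack at least*
$$\frac{\lfloor n/2\rfloor}{(2d+14)\lceil n^{1/d}\rceil}.$$
2. *Every chain of depth $d$ with two profiles has an assignment when $n\leq L-2Q^{d-1}-2L/Q$, where $Q=\lceil L^{1/d}\rceil$.*

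*Hence, for fixed $d$ and two profiles, the supremum of the slack over instances with no assignment is $\Theta(n^{1-1/d})$.*

*Proof.* In both parts we rescale time so that $\tau=1$, and thus $P=L$.

*Part 1.* One tic now lasts $1/2$. Let $m=\lceil n^{1/d}\rceil$ and $D=m-1/2$. We take $\lfloor n/2\rfloor$ long routes, with profile $(D,mD,\dots,m^{d-2}D)$. The other routes are short, with profile zero.

Consider an assignment of slack $s$. We may assume $s\leq n$, so that $P\leq2m^d$. Let $X$ and $Z$ be the subsets of $\mathbb T$ used at $c_1$ by the long and by the short datagrams. Let
$$e(u)=|X\triangle(X+u)|=2\,|\{t\in X:t+u\notin X\}|.$$
The function $e$ is subadditive. Its mean over $\mathbb T$ is $2|X|(1-|X|/P)\geq\lfloor n/2\rfloor$. We now bound it from above.

For $0\leq i\leq d-2$, both $X$ and $X+m^iD$ lie in the complement of $Z$, which has measure $|X|+s$. Hence
$$e(m^iD)\leq2s.\tag{6}$$

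Now let $0\leq u\leq D$, and consider $t\in X$ with $t+u\notin X$. The instants $t$ for which $t+u$ is idle at $c_1$ have measure at most $s$. For the others, in the unrolled schedule, $t$ lies in a long datagram $x$ and $t+u$ lies in a short datagram $z$, with $x<z<x+D+1$. There is no collision at $c_2$, so $z\notin[x+D,x+D+1)$. Thus $z$ overtakes $x$ between $c_1$ and $c_2$.

By Lemma 1 with $f=1/2$, at most $4sm$ long datagrams per period are overtaken. Therefore
$$e(u)\leq2(s+4sm)\leq10sm\qquad(0\leq u\leq D).\tag{7}$$

Every $u\in[0,P)$ can be written $aD+u_0$, with $0\leq u_0<D$ and an integer $0\leq a<4m^{d-1}$. Write $a=\sum_{i=0}^{d-2}a_im^i$, with $0\leq a_i<m$ for $i<d-2$ and $0\leq a_{d-2}<4m$. Then $\sum_ia_i\leq(d+2)m$. By (6), (7) and subadditivity, $e(u)\leq(2d+14)sm$. Comparing with the mean of $e$ proves part 1.

*Part 2.* Shifting the clock of each contention point, we may assume that the profiles are $0$ and $(D_2,\dots,D_d)$. Let $n_0$ and $n_1$ be their numbers of routes.

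By Dirichlet's simultaneous approximation theorem, there is an integer $1\leq q\leq Q^{d-1}$ such that each $qD_i/L$ is within $1/Q$ of an integer. So each $D_i$ is within $\gamma=L/(qQ)$ of a multiple of $L/q$.

Cut the period into $q$ identical frames. Each frame holds an arc of length $\lceil n_0/q\rceil$ for the first profile and an arc of length $\lceil n_1/q\rceil$ for the second. Each arc is followed by a gap of length at least $\gamma$. The frames are long enough, because $n+2q+2L/Q\leq L$.

At $c_i$, the arcs of the first profile are unchanged. Those of the second are all translated by a whole number of frames, up to a common error of at most $\gamma$. The gaps absorb this error, so there is no collision. ∎

## 7 Conclusion

On a star with many routes, a bufferless assignment exists at loads polynomially close to one. The loss cannot be reduced to a bounded number of datagrams: two delays already force a slack of order $\sqrt n$. This order is exact for every fixed number $k\geq2$ of delays. On chains with two profiles, the exact order is $n^{1-1/d}$, so no polynomial rate of convergence holds with an exponent independent of the depth.

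Several questions remain. For arbitrary delays on a star, the slack lies between $\Omega(\sqrt n)$ and $O(n^{23/24})$. We have not optimized the second exponent, and we expect the first to be correct. Theorem 7 is asymptotic and says nothing about networks of a few dozen routes. Theorems 5 and 7 rely on a topological argument, and we do not know how to find the windows in polynomial time when $k$ grows. Finally, we do not know whether a slack of $n^{1-c}$, for some $c>0$, suffices on chains of depth three with arbitrary profiles.
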